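\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\inter}{int}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\G}{\mathcal G}
\newcommand{\Lap}{\mathcal L}
\newcommand{\ii}{\mathrm i}
\title{Approximately Monotone Vector Fields and Enlargements in Hadamard Manifolds: A Square Root Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We prove a converse to the fact that enlargements of monotone vector fields are approximately monotone. In a finite dimensional Hadamard manifold, every $\epsilon$-monotone vector field of norm at most one, defined on the whole of a compact convex set, lies in the $C\sqrt\epsilon$-enlargement of a maximal monotone vector field on that set. If the set has interior points, then $\sqrt\epsilon$ can be replaced by $\epsilon$ if, and only if, the sectional curvature is constant on it. When the curvature is not constant on such a set and the dimension is at least four, the order $\sqrt\epsilon$ is exact. As an application, proximal sequences of approximately monotone fields are shown to be inexact proximal sequences of monotone ones.
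\end{abstract}

\section{Introduction}

A large part of the theory of monotone operators has been carried over to Hadamard manifolds, including variational inequalities \cite{Nemeth} and the proximal point method \cite{LLM}. Batista, Bento and Ferreira \cite{BBF} transferred to this setting the enlargement $X^\epsilon$ of Burachik, Iusem and Svaiter \cite{BIS}. They used it to measure the error of a proximal step, and they proposed it as the start of a Riemannian theory of enlargements. The same notion underlies the methods in \cite{BBF2,BFP}. However, several tools of the linear theory depend on the affine structure and do not survive curvature; see \cite{KLLN}, and \cite{Chaipunya} for recent work on Minty's theorem.

The enlargement is defined in terms of the exact field $X$, which a numerical method does not see. What can be tested on computed vectors is the monotonicity inequality itself, up to an additive error $\epsilon$. Fields that pass this test are called $\epsilon$-monotone; in linear spaces they were studied by Vesel\'y \cite{Vesely}. Enlargements are approximately monotone, as was shown in the linear case in \cite{BS}. We consider the converse problem: \emph{is every $\epsilon$-monotone vector field contained in the $\delta$-enlargement of an exactly monotone one, and how small can $\delta$ be?} This is the analogue, for monotone fields, of the Hyers--Ulam problem for convex functions \cite{HU}. In Euclidean space one can take $\delta$ of order $\epsilon$, by the averaging argument behind the Debrunner--Flor theorem \cite{DF}. We have not found the problem treated on manifolds.

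Our purpose is to solve it for bounded fields defined on the whole of a compact convex set $\Omega$. Let $\delta_\Omega(\epsilon)$ be the best $\delta$ for fields of norm at most one. We prove the following, for $0<\epsilon\le1$.
\begin{itemize}
\item[a)] In every Hadamard manifold, $\delta_\Omega(\epsilon)\le C\sqrt\epsilon$ (Theorem~\ref{th:upper}).
\item[b)] If $\Omega$ has interior points, then $\delta_\Omega(\epsilon)=O(\epsilon)$ if, and only if, the sectional curvature is constant on $\Omega$ (Theorem~\ref{th:linear}).
\item[c)] If $\Omega$ has interior points, the curvature is not constant on $\Omega$ and the dimension is at least four, then $\delta_\Omega(\epsilon)\ge c\sqrt\epsilon$ (Theorem~\ref{th:lower}).
\end{itemize}
Thus, from dimension four on, no order between $\epsilon$ and $\sqrt\epsilon$ occurs. For instance, the order is $\epsilon$ on balls of hyperbolic space, and $\sqrt\epsilon$ on balls of positive definite matrices of size at least three with the affine invariant metric. In dimensions two and three, with nonconstant curvature, we do not determine the exact order.

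Smoothing at a scale $h$ produces errors $h$ and $\epsilon/h^2$, and so points only to the exponent $1/3$. We argue instead by duality, which leads to networks of geodesics in equilibrium, and we shorten these networks by means of a reversible random walk. In Euclidean space, the duality between monotone displacements and networks under tension appears in \cite{BMMS}. The use of reversible Markov chains in extension problems is due to Ball \cite{Ball}; see \cite{MN} for nonpositively curved targets. The constant curvature case uses the classical projective invariance of infinitesimal rigidity \cite{Izmestiev}. For c) we construct a curved membrane in equilibrium, by solving an elliptic system in the Riemann extension of Patterson and Walker \cite{PW}.

Section~\ref{sec:not} fixes the notation. Section~\ref{sec:2} introduces $\delta_\Omega$ and its dual description. The square root estimate is proved in Section~\ref{sec:3}, and the lower bounds in Section~\ref{sec:4}. Section~\ref{sec:5} contains the application to the proximal point method, and Section~\ref{sec:6} lists what remains open.

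\subsection{Notation and Terminology}\label{sec:not}

Throughout, $M$ is a smooth Hadamard manifold of finite dimension $n\ge2$, and $\Omega\subset M$ is nonempty, compact and convex. We write $d$ for the distance and $P_{pq}$ for parallel transport along the segment from $p$ to $q$. The normal cone at $p\in\Omega$ is
\[
N_\Omega(p):=\{u\in T_pM:\langle u,\exp_p^{-1}q\rangle\le0,\ q\in\Omega\}.
\]
The following facts are standard \cite{BH,Sakai}. The map $(p,q)\mapsto\exp_p^{-1}q$ is smooth, and it is nonexpansive in $q$. The function $d$ is convex on $M\times M$. The projection $\Pi_\Omega$ is nonexpansive, and $\Pi_\Omega(\exp_pu)=p$ exactly when $u\in N_\Omega(p)$. Moreover,
\begin{equation}\label{eq:cos}
d^2(o,q)\ge d^2(o,p)-2\langle\exp_p^{-1}o,\exp_p^{-1}q\rangle+d^2(p,q).
\end{equation}

Let $u\in T_pM$ and $v\in T_qM$, and let $\gamma:[0,1]\to M$ be the geodesic from $p$ to $q$. We set
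\begin{equation}\label{eq:m}
m(u,v):=-\langle u,\exp_p^{-1}q\rangle-\langle v,\exp_q^{-1}p\rangle=\langle v,\gamma'(1)\rangle-\langle u,\gamma'(0)\rangle .
\end{equation}
This is the usual monotonicity product $\langle P_{pq}u-v,\exp_q^{-1}p\rangle$. It is smooth and symmetric, and it is linear in $(u,v)$ for fixed $p,q$. If $p,q\in\Omega$, it does not decrease when elements of $N_\Omega$ are added to $u$ or $v$. From \eqref{eq:m},
\begin{equation}\label{eq:three}
m(u,v)=\frac{m(u,z)}{t}+\frac{m(z,v)}{1-t},\qquad 0<t<1,\quad z\in T_{\gamma(t)}M .
\end{equation}
For two geodesics $\gamma_1,\gamma_2$ and $F:=\frac12d^2(\gamma_1,\gamma_2)$, the variation formulas and the sign of the curvature give
\begin{equation}\label{eq:var}
F'=m(\gamma_1',\gamma_2'),\qquad F''\ge\|P_{\gamma_1\gamma_2}\gamma_1'-\gamma_2'\|^2 .
\end{equation}

We fix a smooth global orthonormal frame. It identifies each tangent space with $\R^n$, and $|u-v|$ denotes the resulting distance between vectors at different points. A \emph{field on $\Omega$} assigns a nonempty set $Y(p)\subset T_pM$ to every $p\in\Omega$, and $\|Y\|$ is the supremum of the norms of all its vectors. The letters $c,C$ denote positive constants that may change from line to line. In Sections~\ref{sec:2}, \ref{sec:3} and \ref{sec:5} they depend only on $M$ and $\Omega$.

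\section{Approximately Monotone Vector Fields}\label{sec:2}

\begin{definition}
A field $Y$ on $\Omega$ is \emph{$\epsilon$-monotone} if $m(u,v)\ge-\epsilon$ for all $p,q\in\Omega$, $u\in Y(p)$ and $v\in Y(q)$. It is \emph{monotone} if this holds with $\epsilon=0$. Following \cite{BBF}, the \emph{$\delta$-enlargement} of a monotone field $X$ on $\Omega$ is
\[
X^\delta(p):=\{u\in T_pM:\ m(u,v)\ge-\delta\ \text{ for all } q\in\Omega,\ v\in X(q)\},\qquad p\in\Omega,
\]
and $X$ is \emph{maximal} if $X^0=X$.
\end{definition}

\begin{proposition}\label{pr:basic}
Let $X$ be a monotone field on $\Omega$ and $\delta\ge0$. Then $X^\delta$ is $4\delta$-monotone, $X^0$ is maximal monotone, and $(X^0)^\delta=X^\delta$.
\end{proposition}
\begin{proof}
The first claim is \eqref{eq:three} with $t=1/2$ and $z\in X(\gamma(t))$. In particular, $X^0$ is monotone. If $u\in X^0(p)$ and $v\in X^\delta(q)$, then \eqref{eq:three} gives $m(u,v)\ge-\delta/(1-t)$. Letting $t\to0$ we get $X^\delta\subset(X^0)^\delta$. The opposite inclusion follows from $X\subset X^0$, and the case $\delta=0$ is maximality.
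\end{proof}

\begin{definition}
We denote by $\delta_\Omega(\epsilon)$ the infimum of the numbers $\delta$ such that every $\epsilon$-monotone field $Y$ on $\Omega$ with $\|Y\|\le1$ satisfies $Y\subset X^\delta$ for some monotone field $X$ on $\Omega$.
\end{definition}

The function $\delta_\Omega$ is nondecreasing. One may multiply $X$, $Y$, $\epsilon$ and $\delta$ by the same positive number, so the condition $\|Y\|\le1$ is only a normalization for bounded fields.

We now describe the objects dual to monotone fields. A \emph{network} consists of:
\begin{itemize}
\item finitely many \emph{nodes} $i$, with positions $p_i\in\Omega$ and weights $w_{ij}=w_{ji}\ge0$, where $w_{ii}=0$;
\item finitely many \emph{terminals} $t$, each with a position $q_t\in\Omega$, a weight $w_t\ge0$ and a node $i(t)$ to which it is attached.
\end{itemize}
We require every node to carry a terminal of positive weight. The network is \emph{balanced} if all the vectors
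\[
R_i:=\sum_jw_{ij}\exp_{p_i}^{-1}p_j+\sum_{t:\,i(t)=i}w_t\exp_{p_i}^{-1}q_t
\]
vanish. For a single valued field $V$ on $\Omega$ we put
\[
\mathcal B(V):=\sum_tw_t\langle V(q_t),\exp_{q_t}^{-1}p_{i(t)}\rangle .
\]

\begin{lemma}\label{le:dual}
Let $V$ be a single valued field on $\Omega$ with $\|V\|\le1$. Suppose that $\mathcal B(V)\le\delta\sum_tw_t$ for every balanced network. Then there is a single valued monotone field $X$ on $\Omega$ with $\|X\|\le1$ and $V\subset X^\delta$.
\end{lemma}
\begin{proof}
We first show that every network, balanced or not, satisfies
\begin{equation}\label{eq:unbal}
\mathcal B(V)\le\delta\sum_tw_t+\sum_i\|R_i\| .
\end{equation}
Keep the weights and the terminals fixed, and minimize the coercive function
\[
\sum_{i<j}w_{ij}d^2(p_i,p_j)+\sum_tw_td^2(p_{i(t)},q_t)
\]
over all positions of the nodes in $M$. Since $\Pi_\Omega$ is nonexpansive, there is a minimizer $(\bar p_i)$ with all $\bar p_i\in\Omega$. It defines a balanced network. Let $\rho_i:=d(p_i,\bar p_i)$. We claim that
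\begin{equation}\label{eq:sub}
\sum_jw_{ij}(\rho_j-\rho_i)-\sum_{t:\,i(t)=i}w_t\rho_i\ge-\|R_i\| .
\end{equation}
This is clear if $\rho_i=0$. Otherwise, convexity of $d$ gives unit vectors $a,b$ such that
\[
d(x,y)-\rho_i\ge\langle a,\exp_{p_i}^{-1}x\rangle+\langle b,\exp_{\bar p_i}^{-1}y\rangle,\qquad x,y\in M.
\]
Apply this to the pairs $(p_j,\bar p_j)$ and $(q_t,q_t)$, and add with the corresponding weights. The right side becomes $\langle a,R_i\rangle$, which proves \eqref{eq:sub}. Summing \eqref{eq:sub} over $i$ gives $\sum_tw_t\rho_{i(t)}\le\sum_i\|R_i\|$. As $\exp_q^{-1}$ is nonexpansive and $\|V\|\le1$, inequality \eqref{eq:unbal} follows from the hypothesis applied to $(\bar p_i)$.

By Tychonoff's theorem, it suffices to construct $X$ on an arbitrary finite set $\{p_i\}\subset\Omega$. That is, we need $x_i\in T_{p_i}M$ with $\|x_i\|\le1$ and
\[
m(x_i,x_j)\ge0\quad(i<j),\qquad m(x_i,V(p_k))+\delta\ge0\quad(\text{all }i,k).
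\]
These are finitely many affine inequalities on a compact convex set. If they have no solution, then by separation some nonnegative combination of their left sides is negative on the whole set. By compactness we may take all its coefficients $w_{ij}$ and $w_{(i,k)}$ positive. Regard $(i,k)$ as a terminal placed at $p_k$ and attached to $i$. The combination then equals
\[
-\sum_i\langle x_i,R_i\rangle-\mathcal B(V)+\delta\sum_tw_t .
\]
Its maximum is nonnegative by \eqref{eq:unbal}, a contradiction.
\end{proof}

Given a network and a function $\psi$ on $\Omega$, with real or vector values, let
\[
\Lap\psi(i):=\sum_jw_{ij}\big(\psi(p_j)-\psi(p_i)\big)+\sum_{t:\,i(t)=i}w_t\big(\psi(q_t)-\psi(p_i)\big).
\]
Consider the matrix with off-diagonal entries $-w_{ij}$ and diagonal entries $\sum_jw_{ij}+\sum_{i(t)=i}w_t$. It is symmetric and strictly diagonally dominant, so its inverse $G$ is symmetric and has nonnegative entries. With $\pi_{kt}:=G_{k,i(t)}w_t$ we obtain
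\begin{equation}\label{eq:green}
\sum_t\pi_{kt}\psi(q_t)-\psi(p_k)=\sum_iG_{ki}\,\Lap\psi(i).
\end{equation}
Taking $\psi=1$ gives $\sum_t\pi_{kt}=1$. (The number $\pi_{kt}$ is the probability that the random walk started at $k$ leaves through $t$.) The numbers $a_{st}:=w_s\pi_{i(s),t}$ are nonnegative and symmetric in $s,t$, and $\sum_ta_{st}=w_s$. Finally, we define
\[
H_i(q):=\Lap(\exp_q^{-1})(i)\in T_qM,\qquad\text{so that}\qquad H_i(p_i)=R_i .
\]

\begin{lemma}\label{le:id}
For every network and every single valued field $V$ on $\Omega$,
\begin{equation}\label{eq:id}
\mathcal B(V)=-\frac12\sum_{s,t}a_{st}\,m\big(V(q_s),V(q_t)\big)-\sum_i\sum_t\pi_{it}\langle V(q_t),H_i(q_t)\rangle .
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{eq:green} with $k=i(s)$ and $\psi=\langle V(q_s),\exp_{q_s}^{-1}(\cdot)\rangle$. Multiply by $w_s$, sum over $s$, and use the symmetry of $G$ and of $a_{st}$.
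\end{proof}

\begin{proposition}\label{pr:const}
If $\Omega$ has interior points and the sectional curvature is constant on $\Omega$, then $\delta_\Omega(\epsilon)\le C\epsilon$.
\end{proposition}
\begin{proof}
By Cartan's theorem, $\Omega$ is isometric to a convex subset of Euclidean space or, after rescaling, of the hyperbolic space of curvature $-1$.

In the Euclidean case, $H_i\equiv R_i=0$ for balanced networks. Let $V$ be a selection of $Y$. By \eqref{eq:id} and Lemma~\ref{le:dual}, $V\subset X^{\epsilon/2}$ for some monotone $X$. Then \eqref{eq:three}, with $t=1/2$ and $z=V(\gamma(1/2))$, gives $Y\subset X^{3\epsilon}$.

In the hyperboloid model write $p=p_0(1,x)$ and $q=q_0(1,x')$, and let $\bar u,\bar v$ be the spatial parts of $u\in T_pM$ and $v\in T_qM$. With $d=d(p,q)$ we have $\exp_p^{-1}q=\frac d{\sinh d}(q-p\cosh d)$. Hence
\[
m(u,v)=\frac{d}{\sinh d}\,p_0q_0\Big(\frac{\bar u}{p_0}-\frac{\bar v}{q_0}\Big)\cdot(x-x').
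\]
The map $p\mapsto x$ takes $\Omega$ to a compact convex subset of $\R^n$. Thus $(p,u)\mapsto(x,\bar u/p_0)$ changes $m$ only by a factor between two positive constants, and the Euclidean case applies.
\end{proof}

\section{The Square Root Estimate}\label{sec:3}

In variable curvature the last term of \eqref{eq:id} does not vanish. To absorb it, we replace $Y$ by a Yosida type regularization.

\begin{lemma}\label{le:yos}
There are $c,C>0$ and $\lambda_0\in(0,1]$ with the following property. Let $\epsilon>0$ and $0<\lambda\le\lambda_0$, and let $Y$ be an $\epsilon$-monotone field on $\Omega$ with $\|Y\|\le1$. Then there is a single valued field $V$ on $\Omega$ with $\|V\|\le1$ such that, for all $p,q\in\Omega$ and $u\in Y(q)$,
\begin{align}
m(V(p),V(q))&\ge c\lambda|V(p)-V(q)|^2-\lambda d^2(p,q)-2\epsilon,\label{eq:coco}\\
m(V(p),u)&\ge-2\epsilon-C\lambda.\label{eq:near}
\end{align}
\end{lemma}
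\begin{proof}
Cover $\Omega$ by finitely many small balls with centers $q_k\in\Omega$. Choose $u_k\in Y(q_k)$ and a subordinate partition of unity $(\phi_k)$, and put $Z(z):=\sum_k\phi_k(z)P_{q_kz}u_k$. Then $Z$ is continuous and $\|Z\|\le1$. By the linearity and uniform continuity of $m$, the field $z\mapsto Y(z)\cup\{Z(z)\}$ is $2\epsilon$-monotone if the balls are small enough.

Let $p\in\Omega$. Since $\Omega$ is a retract of a closed ball, the map
\[
z\mapsto\Pi_\Omega\big(\exp_z(\exp_z^{-1}p-\lambda Z(z))\big)
\]
has a fixed point $z\in\Omega$; compare \cite{Nemeth}. This means that
\[
v_p:=\lambda^{-1}\exp_z^{-1}p\in Z(z)+N_\Omega(z).
\]
Testing with $\exp_z^{-1}p$ gives $\|v_p\|^2\le\langle Z(z),v_p\rangle$, so $\|v_p\|\le1$. Also,
\begin{equation}\label{eq:vp}
m(v_p,v_q)\ge-2\epsilon,\qquad m(v_p,u)\ge-2\epsilon,\qquad p,q\in\Omega,\ u\in Y(q).
\end{equation}
So far $\lambda>0$ was arbitrary.

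Let $\gamma_p:[0,\lambda]\to\Omega$ be the geodesic with initial velocity $v_p$. It ends at $p$, and we define $V(p):=\gamma_p'(\lambda)$. Inequality \eqref{eq:near} follows from \eqref{eq:vp}, because $m$ is Lipschitz on compact sets.

To prove \eqref{eq:coco}, put
\[
l(t):=d(\gamma_p(t),\gamma_q(t)),\qquad b(t):=\|P_{\gamma_p(t)\gamma_q(t)}\gamma_p'(t)-\gamma_q'(t)\|,\qquad \rho:=d(p,q)+|V(p)-V(q)|.
\]
The quantity $l+b$ is comparable to $l+|\gamma_p'-\gamma_q'|$, and the geodesic flow is Lipschitz on compact sets. Hence $c\rho\le l(t)+b(t)\le C\rho$ on $[0,\lambda]$. Since $|l'|\le b$ almost everywhere, we have $l(t)\le d(p,q)+C\lambda\rho$. For $\lambda_0$ small this gives $b(t)+d(p,q)\ge c\rho$, and so $b^2(t)\ge c\rho^2-d^2(p,q)$. By \eqref{eq:var},
\[
m(V(p),V(q))\ge m(v_p,v_q)+\int_0^\lambda b^2(t)\,dt,
\]
and \eqref{eq:coco} follows.
\end{proof}

\begin{theorem}\label{th:upper}
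For every compact convex set $\Omega\subset M$ there is $C>0$ with the following property. If $0<\epsilon\le1$ and $Y$ is an $\epsilon$-monotone field on $\Omega$ with $\|Y\|\le1$, then there is a single valued monotone field $X$ on $\Omega$ with $\|X\|\le1$ and
\[
Y\subset X^{C\sqrt\epsilon}.
\]
The same inclusion holds for the maximal monotone field $X^0$ in place of $X$.
\end{theorem}
\begin{proof}
Let $\lambda:=\lambda_0\sqrt\epsilon$, and take $V$ from Lemma~\ref{le:yos}. Consider a balanced network with $\sum_tw_t=1$. We show that $\mathcal B(V)\le C\sqrt\epsilon$. Put
\[
e_i:=\sum_jw_{ij}d^2(p_i,p_j)+\sum_{t:\,i(t)=i}w_td^2(p_i,q_t).
\]
Since $R_i=0$, Taylor's formula along the geodesics issuing from $p_i$ gives
\begin{equation}\label{eq:taylor}
|\Lap\psi(i)|\le\tfrac12e_i\sup_\Omega\|\Hess\psi\|
\end{equation}
for smooth $\psi$. For $\psi=d^2(o,\cdot)$ with $o\in\Omega$, inequality \eqref{eq:cos} gives $\Lap\psi(i)\ge e_i$. When we sum over $i$, the terms with $w_{ij}$ cancel. Therefore
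\begin{equation}\label{eq:energy}
\sum_ie_i\le(\diam\Omega)^2 .
\end{equation}

Now attach to each node $i$ a new terminal, placed at $p_i$ itself, with weight $e_i/\lambda$. This changes none of $R_i$, $e_i$, $\Lap$ and $\mathcal B(V)$. From here on, $G$, $\pi$ and $a$ refer to the augmented network. The sum of $\pi_{kt}$ over the new terminals is at most one, that is, $\sum_iG_{ki}e_i\le\lambda$. Hence \eqref{eq:green} and \eqref{eq:taylor} give
\begin{equation}\label{eq:mom}
\Big|\sum_t\pi_{it}\psi(q_t)-\psi(p_i)\Big|\le\frac\lambda2\sup_\Omega\|\Hess\psi\|,
\qquad\text{and in particular}\qquad
\sum_t\pi_{it}d^2(p_i,q_t)\le C\lambda .
\end{equation}
Define $s_i\ge0$ by $s_i^2:=\sum_t\pi_{it}|V(q_t)-V(p_i)|^2$. We estimate the two terms in \eqref{eq:id}.

Separating old and new terminals $s$, and using \eqref{eq:energy} and \eqref{eq:mom}, we find
\[
\sum_{s,t}a_{st}=1+\frac1\lambda\sum_ie_i\le\frac C\lambda,\qquad
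\sum_{s,t}a_{st}d^2(q_s,q_t)\le(\diam\Omega)^2+C\sum_ie_i\le C,
\]
and
\[
\sum_{s,t}a_{st}|V(q_s)-V(q_t)|^2\ge\frac1\lambda\sum_ie_is_i^2 .
\]
By \eqref{eq:coco}, the first term in \eqref{eq:id} is therefore at most
\begin{equation}\label{eq:first}
C\epsilon/\lambda+C\lambda-c\sum_ie_is_i^2 .
\end{equation}

For the second term, use the frame to regard $H_i$ as a function with values in $\R^n$. Apply \eqref{eq:taylor} to $x\mapsto\exp_q^{-1}x$ and to its first and second derivatives with respect to $q$. This shows that $H_i$ has $C^2$ norm at most $Ce_i$ on $\Omega$. Since $H_i(p_i)=0$, we get from \eqref{eq:mom} that
\[
|H_i(q_t)|\le Ce_i\,d(p_i,q_t),\qquad \Big|\sum_t\pi_{it}H_i(q_t)\Big|\le Ce_i\lambda .
\]
Write $V(q_t)=(V(q_t)-V(p_i))+V(p_i)$. The Cauchy--Schwarz inequality and \eqref{eq:mom} give
\begin{equation}\label{eq:second}
\Big|\sum_t\pi_{it}\langle V(q_t),H_i(q_t)\rangle\Big|\le Ce_i\big(s_i\sqrt\lambda+\lambda\big).
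\end{equation}
Combining \eqref{eq:id}, \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:energy}, we obtain
\[
\mathcal B(V)\le\frac{C\epsilon}\lambda+C\lambda+\sum_ie_i\big(Cs_i\sqrt\lambda-cs_i^2\big)\le\frac{C\epsilon}\lambda+C\lambda\le C\sqrt\epsilon .
\]

Lemma~\ref{le:dual} now gives a single valued monotone $X$ with $\|X\|\le1$ and $V\subset X^{C\sqrt\epsilon}$. Let $p,q\in\Omega$ and $u\in Y(q)$, and let $z$ be the midpoint of $p$ and $q$. By \eqref{eq:three} and \eqref{eq:near},
\[
m(X(p),u)=2m(X(p),V(z))+2m(V(z),u)\ge-C\sqrt\epsilon .
\]
The statement about $X^0$ follows from Proposition~\ref{pr:basic}.
\end{proof}

\section{Curvature and Sharpness of the Estimate}\label{sec:4}

In this section $\Omega$ has interior points. The examples are built in small regions, and the next lemma extends them to $\Omega$.

\begin{lemma}\label{le:ext}
Let $E\subset\inter E'$ and $E'\subset\Omega$ be compact convex sets, where $E$ has smooth boundary with positive definite second fundamental form. Let $Y_0$ be a single valued, Lipschitz and $\epsilon$-monotone field on $E'$. Then there is an $\epsilon$-monotone field $Y$ on $\Omega$ that equals $Y_0$ on $E$. Its norm is bounded in terms of $E$, $E'$, $\Omega$, $\|Y_0\|$ and the Lipschitz constant of $Y_0$.
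\end{lemma}
\begin{proof}
Let $d_E:=d(\cdot,E)$. The function $d_E^2$ is convex and $C^1$. Outside $E$ it is smooth with positive definite Hessian, because in nonpositive curvature the outer parallel hypersurfaces of $\partial E$ remain strictly convex.

Choose $\rho>0$ with $\{d_E\le3\rho\}\subset E'$, and a smooth function $\chi$ that equals $1$ on $\{d_E\le2\rho\}$ and is supported in $\{d_E\le3\rho\}$. Put $Y:=\chi Y_0+\Lambda\grad d_E^2$. Consider a segment of length $l$ with endpoints $p,q\in\Omega$. If it lies in $\{d_E\le2\rho\}$, then $m(Y(p),Y(q))\ge-\epsilon$. Otherwise, a part of it of length at least $\min\{l,\rho\}$ lies in $\{d_E\ge\rho\}$. Then
\[
m(Y(p),Y(q))\ge l\,(c\Lambda\min\{l,\rho\}-Cl),
\]
which is nonnegative for all $l\le\diam\Omega$ when $\Lambda$ is large.
\end{proof}

\subsection{A Rescaling}\label{sec:resc}

Suppose that the sectional curvature is not constant on $\Omega$. The bundle of tangent planes over $\inter\Omega$ is connected. Hence there is a smooth curve of orthonormal frames $u_t:\R^n\to T_{o_t}M$, with $o_t\in\inter\Omega$, such that the curvature $\kappa(t)$ of the plane spanned by the first two vectors satisfies $\kappa'(0)\neq0$. After a linear change of parameter, $\kappa'(0)=-12$.

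Let $A_t:=\exp_{o_t}\circ\,u_t$, and let $W$ be the vector field $\frac d{dt}\big|_{t=0}A_t\circ A_0^{-1}$. The expansion of the metric $g$ in normal coordinates reads
\[
(A_t^*g)_p(\xi,\xi)=|\xi|^2-\tfrac13R_t(p,\xi,\xi,p)+O(|p|^3|\xi|^2),
\]
smoothly in $t$, where $R_t$ is the curvature tensor in the frame $u_t$. Differentiating in $t$ we get, in the chart $A_0$,
\begin{equation}\label{eq:W}
\langle\nabla_\xi W,\xi\rangle=-\tfrac16\,\tfrac{d}{dt}\big|_{t=0}R_t(p,\xi,\xi,p)+O(|p|^3|\xi|^2).
\end{equation}

For small $r>0$ we use the chart
\[
p=(x,y)\in\R^2\times\R^{n-2}\ \longmapsto\ A_0(rx,r^2y).
\]
Let $\Gamma_r$ be the Christoffel symbols in this chart, and let $Q_r(\xi):=r^{-4}\langle\nabla_\xi W,\xi\rangle$. The Christoffel symbols of $A_0$ vanish at the origin. This fact and \eqref{eq:W} show that $\Gamma_r$ and $Q_r$ extend smoothly to $r=0$, with
\[
\Gamma_0=0,\qquad Q_0=2(x_1dx_2-x_2dx_1)^2 .
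\]
From now on $|\cdot|$ and the dot product are Euclidean in the chart. Unless stated otherwise, $o(\cdot)$ refers to $r\to0$, uniformly on bounded sets of the chart. The geodesic $\gamma:[0,1]\to M$ from $p$ to $p'$ satisfies
\begin{equation}\label{eq:straight}
\gamma'=p'-p+o(|p'-p|),\qquad\gamma''=o(|p'-p|^2).
\end{equation}
Any two fixed solid ellipsoids $E\subset\inter E'$ of the chart satisfy the hypotheses of Lemma~\ref{le:ext} for small $r$, and they lie in $\inter\Omega$.

To a covector, or a $1$-form, $\beta$ in the chart we associate $Y_\beta:=W+r^4\beta^\sharp$, where $\beta^\sharp$ is the vector dual to $\beta$ in the metric of $M$. If $\beta$ is based at $p$ and $\beta'$ at $p'$, then
\begin{equation}\label{eq:mr}
r^{-4}m(Y_\beta,Y_{\beta'})=\beta'\cdot\gamma'(1)-\beta\cdot\gamma'(0)+\int_0^1Q_r(\gamma')\,dt .
\end{equation}
As $r\to0$, this converges uniformly on bounded sets to
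\[
m_0(\beta,\beta'):=(\beta'-\beta)\cdot(p'-p)+\int_0^1Q_0(p'-p)\,dt,
\]
where the integral is taken along the straight segment.

\begin{theorem}\label{th:linear}
Let $\Omega$ have interior points. There is $C$ with $\delta_\Omega(\epsilon)\le C\epsilon$ for all $\epsilon\in(0,1]$ if, and only if, the sectional curvature is constant on $\Omega$.
\end{theorem}
\begin{proof}
Sufficiency is Proposition~\ref{pr:const}. Suppose that the curvature is not constant and that $\delta_\Omega(\epsilon)<C_0\epsilon$ on $(0,1]$. By homogeneity, every bounded $\epsilon$-monotone field on $\Omega$, whatever its norm, lies in the $C_0\epsilon$-enlargement of a monotone field.

Let $\ell(s):=s^2$ for $|s|\le1$ and $\ell(s):=2|s|-1$ otherwise. Choose functions $k,j$ with $k''=12\ell$ and $j'=6\ell^2$. For $\tau>0$ consider the Lipschitz $1$-form
\[
\beta:=\big(4x_1x_2^2-k'(x_1)x_2+j(x_1)-\tau\ell'(x_1)\big)dx_1+\big(k(x_1)-2x_1^2x_2\big)dx_2 .
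\]
Direct differentiation gives $D\beta(\xi)\cdot\xi+Q_0(\xi)=\big(6(x_2-\ell(x_1))^2-\tau\ell''(x_1)\big)\xi_1^2$. Hence
\begin{equation}\label{eq:bridge}
m_0(\beta(p),\beta(p'))=6(x_1'-x_1)^2\int_0^1\big(x_2(t)-\ell(x_1(t))\big)^2dt-\tau(x_1'-x_1)\big(\ell'(x_1')-\ell'(x_1)\big),
\end{equation}
where $x(t)=x+t(x'-x)$. If the first term vanishes, then either $x_1=x_1'$ or the segment $[x,x']$ lies in the graph of $\ell$. In both cases the second term vanishes too.

Let $E$ and $E'$ be the balls of radii $4$ and $5$ about the origin, and let $\omega:=1/(4C_0)$. By the preceding observation and compactness, we can fix $\tau>0$ so small that \eqref{eq:bridge} is at least $-\omega\tau$ on $E'\times E'$. For small $r$, the field $Y_\beta$ is then $2r^4\omega\tau$-monotone on $E'$. We extend it from $E$ by Lemma~\ref{le:ext}. We obtain a monotone field with a selection $Y_{\alpha_r}$ on $E$ such that
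\[
r^{-4}m\big(Y_{\alpha_r}(p),Y_\beta(q)\big)\ge-2C_0\omega\tau=-\tau/2,\qquad p,q\in E .
\]
Taking for $q$ the points at unit distance from $p$ in the coordinate directions, we see from \eqref{eq:straight} and \eqref{eq:mr} that $\alpha_r(p)$ stays bounded as $r\to0$ if $|p|\le2$.

Fix an integer $N\ge1$, and consider the following Euclidean network in the plane $y=0$.
\begin{itemize}
\item The nodes are $p_i=(i/N,i^2/N^2)$ for $|i|\le N$, and consecutive nodes are joined with weight $N$.
\item Each node has a terminal at $p_i-(0,1)$, of weight $2/N$ if $|i|<N$ and of weight $1/N$ if $|i|=N$.
\item The nodes $p_{\pm N}$ also have terminals at $(\pm2,3)$, of weight $1$.
\end{itemize}
This network is balanced in the Euclidean sense, and its terminal weights add up to $6$. Along a sequence $r\to0$, the covectors $\alpha_r(p_i)$ converge to some $\alpha_i$. Let $S$ be the weighted sum of $m_0$ over all edges, computed with $\alpha_i$ at the nodes and $\beta$ at the terminals. Then $S\ge-6\cdot\tau/2=-3\tau$.

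Because the network is balanced, $S$ does not depend on the covectors placed at the nodes. So we may compute it with $\beta$ everywhere. By \eqref{eq:bridge}, the terminal edges contribute nothing, and each of the $2N$ other edges contributes $N\big(O(N^{-6})-2\tau N^{-2}\big)$. Thus $S=-4\tau+O(N^{-4})$, a contradiction for large $N$.
\end{proof}

\subsection{The Lower Bound in Dimension at Least Four}

We keep the setting of Section~\ref{sec:resc} and assume $n\ge4$. On the space of pairs $(p;\beta)\in\R^{2n}$ consider the nondegenerate, indefinite metric
\[
\G_r:=\sum_kd\beta_k\,dp_k-\beta\cdot\Gamma_r(dp,dp)+Q_r(dp).
\]
If $\gamma$ is a geodesic of $M$ and $\beta(t)$ is a covector along it, then
\begin{equation}\label{eq:G}
\frac d{dt}\langle Y_\beta,\gamma'\rangle=r^4\,\G_r\big((\gamma';\dot\beta),(\gamma';\dot\beta)\big).
\end{equation}
The Euler--Lagrange equation of $\G_r$ in the variable $\beta$ is $\ddot p+\Gamma_r(\dot p,\dot p)=0$. So the projection $(p;\beta)\mapsto p$ carries the Levi-Civita connection $\hat\nabla$ of $\G_r$ to that of $M$.

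Write $\beta=(a,b)\in\R^2\times\R^{n-2}$. We identify $\R^2$ with $\mathbb C$, and regard $\mathbb C$ also as a subspace of $\R^{n-2}$. This is where $n\ge4$ is used. Let $\D:=\{|x|\le1\}$ and $\mathbb A:=\{1\le|x|\le3/2\}$. For $x=\varrho e^{\ii\theta}$ define $\Phi_0(x):=(x,f_0(x);a_0(x),-3f_0(x))$ by
\[
f_0=\tfrac12x^2,\quad a_0=|x|^2x\quad\text{on }\D,\qquad\quad
f_0=(\varrho-\tfrac12)e^{2\ii\theta},\quad a_0=(3\varrho-2)e^{\ii\theta}\quad\text{on }\mathbb A .
\]
For a unit vector $v=e^{\ii(\theta+\vartheta)}$ one computes
\begin{equation}\label{eq:hess}
D^2f_0(v,v)=v^2\ \text{ on }\D,\qquad
D^2f_0(v,v)=\frac{e^{2\ii\theta}}{\varrho^2}\big[(2-3\varrho)\sin^2\vartheta+2\ii\sin\vartheta\cos\vartheta\big]\ \text{ on }\mathbb A .
\end{equation}

\begin{lemma}\label{le:mem}
For small $r$ there are a $C^1$ map $\Phi(x)=(x,f(x);a(x),b(x))$ on $\D\cup\mathbb A$ and a positive definite symmetric matrix field $\sigma$ on $\D$ such that:
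\begin{itemize}
\item[i)] on $\D$ we have $\Phi^*\G_r=0$ and $\sum_{i,j}\hat\nabla_i(\sigma^{ij}\partial_j\Phi)=0$;
\item[ii)] on $\mathbb A$ we have $\Phi^*\G_r\ge0$, and $\Phi(\mathbb A)$ is swept out by the null geodesics $\hat\gamma_\theta$ of $\G_r$ that leave $\Phi(e^{\ii\theta})$ with velocity $D\Phi(\sigma e^{\ii\theta})$;
\item[iii)] as $r\to0$, $\sigma\to I$ in $C^3(\D)$, and $\Phi\to\Phi_0$ in $C^3(\D)$ and in $C^3(\mathbb A)$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{The equations on $\D$.} Let $T=(T^x,T^y;T^a,T^b):=\sum\hat\nabla_i(\sigma^{ij}\partial_j\Phi)$, and define
\[
\mathcal F(r;f,a,b,\sigma):=\big(T^x,\ T^y-Df\,T^x,\ T^b-Db\,T^x,\ \Phi^*\G_r\big).
\]
The second and third entries contain no derivative of $\sigma$. For a symmetric tensor $h$ on $\D$ let
\[
\inc h:=\partial_{22}h_{11}+\partial_{11}h_{22}-2\partial_{12}h_{12}.
\]
The third derivatives cancel in $\inc(\phi\,du\,dv)$, for any functions $\phi,u,v$. Hence $\inc(\Phi^*\G_r)$ is a smooth function of $r$, $\Phi$, $D\Phi$ and $D^2\Phi$. Write $\mathcal C^k$ for the H\"older space $C^{k,1/2}(\D)$, and let $\mathcal H:=\{h\in\mathcal C^5:\inc h\in\mathcal C^4\}$, with the graph norm. Then $\mathcal F$ is a $C^1$ map of $r$, of $f,a,b\in\mathcal C^6$ and of $\sigma\in\mathcal C^4$, with values in $\mathcal C^3\times\mathcal C^4\times\mathcal C^4\times\mathcal H$.

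The form $Q_0$ involves neither $y$ nor $dy$, so the Christoffel symbols of $\G_0$ have only $a$-components. Thus
\[
\mathcal F(0;f,a,b,\sigma)=\big(\dv\sigma,\ \sigma:D^2f,\ \sigma:D^2b,\ da\cdot dx+db\cdot df+Q_0\big).
\]
This vanishes at $(f_0,a_0,-3f_0,I)$. Indeed, $f_0$ is harmonic on $\D$, and the last entry is
\[
(3\varrho^2d\varrho^2+\varrho^4d\theta^2)-3\varrho^2(d\varrho^2+\varrho^2d\theta^2)+2\varrho^4d\theta^2=0 .
\]

\emph{The linearization is onto.} At this point the derivative of $\mathcal F(0;\cdot)$ is
\[
(\dot f,\dot a,\dot b,\dot\sigma)\mapsto\big(\dv\dot\sigma,\ \Delta\dot f+\dot\sigma:D^2f_0,\ \Delta\dot b-3\dot\sigma:D^2f_0,\ d\dot a\cdot dx+d(\dot b-3\dot f)\cdot df_0\big).
\]
Let data $(g_1,g_2,g_3,h)$ be given. Solve $\Delta\xi=g_1$ with $\xi\in\mathcal C^5$, and set
\[
\dot\sigma:=D\xi+D\xi^{\mathsf T}-(\dv\xi)I+\cof D^2\psi,
\]
with $\psi\in\mathcal C^6$ still to be chosen. Then $\dv\dot\sigma=g_1$. Let $K:=(\partial_{11}-\partial_{22},2\partial_{12},0,\dots,0)$. We have $\cof D^2\psi:D^2f_0=-K\psi$ and $\inc(du\cdot df_0)=K\cdot u$. So the second and third equations, together with $\inc$ of the fourth, take the form
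\[
\Delta\dot f-K\psi=\tilde g_2,\qquad\Delta\dot b+3K\psi=\tilde g_3,\qquad K\cdot(\dot b-3\dot f)=\inc h,
\]
with known right sides in $\mathcal C^4$.

This square, second order system with constant coefficients is elliptic. Indeed, at a unit frequency the symbol of $K$ is a unit vector $e$. An element of the kernel of the symbol satisfies $\dot f=\psi e$, $\dot b=-3\psi e$ and $-6\psi=0$, so it vanishes. The system therefore has a solution in $\mathcal C^6$: extend the data with compact support, convolve with a fundamental solution, and apply the interior Schauder estimates \cite{DN}. Now $h-d(\dot b-3\dot f)\cdot df_0$ lies in $\mathcal C^5$ and is annihilated by $\inc$. By Saint-Venant's compatibility theorem it equals $d\dot a\cdot dx$ for some $\dot a\in\mathcal C^6$. Thus the derivative is onto.

We now use the Lyusternik--Graves theorem \cite{DR}: if a $C^1$ map $\mathcal F(r;U)$ between Banach spaces vanishes at $(0;U_0)$ and its derivative in $U$ is onto there, then for small $r$ it has zeros $U_r$ with $U_r\to U_0$. For these zeros, $\Phi^*\G_r=0$ and $T^x=T^y=T^b=0$. Since $\Phi^*\G_r=0$, the Koszul formula gives
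\begin{equation}\label{eq:koszul}
\G_r(\hat\nabla_i\partial_j\Phi,\partial_k\Phi)=0\qquad\text{on }\D .
\end{equation}
Hence $0=\G_r(T,\partial_k\Phi)=\frac12T^a_k$, and i) is proved.

\emph{Extension to $\mathbb A$.} Consider $\hat\gamma_\theta(s)$ for $0\le s\le1$. For $r=0$ these are straight lines, because $Q_0$ vanishes to second order on radial motions. They are given by the formula for $\Phi_0$ on $\mathbb A$, with $\varrho=1+s$. For small $r$, the map $(s,\theta)\mapsto\hat\gamma_\theta(s)$ is $C^4$ close to this one. Its image is therefore a graph over a region containing $\mathbb A$, with the same tangent planes as $\Phi(\D)$ over the unit circle. This defines $\Phi$ on $\mathbb A$ and proves iii).

Let $h$ be the pullback of $\G_r$ in the coordinates $(s,\theta)$. It vanishes at $s=0$. As the curves are geodesics, $h_{ss}=0$, and $\partial_sh_{s\theta}=\frac12\partial_\theta h_{ss}=0$, so $h_{s\theta}=0$. At $s=0$ we have
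\[
\partial_sh_{\theta\theta}=2\G_r(\hat\nabla_\theta\partial_s\hat\gamma,\partial_\theta\hat\gamma)=0,
\]
by i) and \eqref{eq:koszul}. For $r=0$,
\[
h_{\theta\theta}=\varrho(3\varrho-2)-3(2\varrho-1)^2+2\varrho^4=3s^2+8s^3+2s^4 .
\]
Hence $\partial_s^2h_{\theta\theta}>0$ for small $r$, and so $h_{\theta\theta}\ge0$. This proves ii).
\end{proof}

From now on,
\[
E:=\{|x|^2+|y|^2/4\le(7/5)^2\},\qquad E':=\{|x|^2+|y|^2/4\le(3/2)^2\},\qquad\eta(x,y):=y-f(x).
\]
The graph of $f_0$ over $\{|x|\le5/4\}$ lies in the interior of $E$.

\begin{lemma}\label{le:field}
For small $r$ there is a Lipschitz $1$-form $\beta$ on $E'$ with $\beta(x,f(x))=(a(x),b(x))$ such that, for every geodesic $\gamma:[0,1]\to E'$,
\begin{equation}\label{eq:gain}
r^{-4}m\big(Y_\beta(\gamma(0)),Y_\beta(\gamma(1))\big)\ge\frac1{10}\int_0^1|(\eta\circ\gamma)'|^2\,dt .
\end{equation}
\end{lemma}
\begin{proof}
We first construct linear maps $\nu(x):\R^{n-2}\to\R^{2n}$, of the form $\nu(x)\eta=(0,\eta;*,*)$, such that
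\begin{equation}\label{eq:orth}
\G_r(\nu\eta,\partial_i\Phi)=0,\qquad\G_r(\nu\eta,\hat\nabla_i\partial_j\Phi)=0
\end{equation}
on $\D$ and on $\mathbb A$. We also require $\nu$ to converge, in the Lipschitz norm, to $\nu_0\eta:=(0,\eta;0,3\eta)$. For $r=0$, the map $\nu_0$ satisfies \eqref{eq:orth}, because the last component of $\Phi_0$ is $-3f_0$.

By Lemma~\ref{le:mem}, the vector $\sum\sigma^{ij}\hat\nabla_i\partial_j\Phi$ is tangent to $\Phi$ on $\D$. On $\mathbb A$, the second covariant derivative in the nearly radial direction of $\hat\gamma_\theta$ is tangent to $\Phi$. So \eqref{eq:orth} amounts to orthogonality to the four vectors
\[
\partial_1\Phi,\quad\partial_2\Phi,\quad\hat\nabla_v\partial_1\Phi,\quad\hat\nabla_v\partial_2\Phi,
\]
where $v=\partial_1$ for $|x|\le2/3$ and $v=\partial_\theta$ for $|x|\ge1/3$. These vectors are continuous across the unit circle, since $\Phi$ is $C^1$ and $\partial_\theta$ is tangent to the circle. They are therefore Lipschitz, and they converge in the Lipschitz norm as $r\to0$. By \eqref{eq:hess}, their $p$-components are linearly independent for $r=0$, and hence for small $r$.

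Since $\G_r((0;\alpha),(\dot p;\dot\beta))=\frac12\alpha\cdot\dot p$, the four conditions can be met by adding to $\nu_0\eta$ a vector $(0;\alpha)$. The choice of least norm is linear in $\eta$ and tends to zero in the Lipschitz norm. A partition of unity joins the two regions and gives $\nu$.

Define $\beta$ by letting its graph be parametrized by
\[
\Psi(x,\eta):=\Phi(x)+\nu(x)\eta+|\eta|^2(0,0;x,0).
\]
The base point of $\Psi(x,\eta)$ is $(x,f(x)+\eta)$. Off the cylinder $|x|=1$, consider the quadratic form $S_r:=\Psi^*\G_r-\Phi^*\G_r$. For $r=0$, using $|x|\le3/2$,
\[
S_0=3|d\eta|^2+|\eta|^2|dx|^2+2(\eta\cdot d\eta)(x\cdot dx)\ge\tfrac16\big(|d\eta|^2+|\eta|^2|dx|^2\big).
\]
The coefficients of $S_r$, and their first two derivatives in $\eta$, converge uniformly on bounded sets to those of $S_0$. At $\eta=0$ the $dx\,d\eta$ coefficients vanish by \eqref{eq:orth}, and the $dx\,dx$ coefficients vanish by definition. The first $\eta$-derivatives of the latter vanish there too. Indeed, for constant vectors $v\in\R^2$ and $e\in\R^{n-2}$,
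\[
\partial_e\,\G_r(\partial_v\Psi,\partial_v\Psi)\big|_{\eta=0}=2\,\partial_v\G_r(\nu e,\partial_v\Phi)-2\,\G_r(\nu e,\hat\nabla_v\partial_v\Phi)=0 .
\]
Taylor's formula in $\eta$ gives $|S_r-S_0|\le o(1)\big(|d\eta|^2+|\eta|^2|dx|^2\big)$. As $\Phi^*\G_r\ge0$, we conclude that $\Psi^*\G_r\ge|d\eta|^2/10$ over $E'$, for small $r$.

By \eqref{eq:G}, this proves \eqref{eq:gain} whenever $\gamma$ meets the cylinder in a null set of times. By Fubini's theorem, that is the case for almost all pairs of endpoints. The remaining pairs follow by continuity.
\end{proof}

\begin{theorem}\label{th:lower}
Suppose that $n\ge4$, that $\Omega$ has interior points and that the sectional curvature is not constant on $\Omega$. Then there are $c,C>0$ such that
\[
c\sqrt\epsilon\le\delta_\Omega(\epsilon)\le C\sqrt\epsilon,\qquad0<\epsilon\le1 .
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{th:upper}. For the lower bound, take $\beta$ from Lemma~\ref{le:field}. Let $\Pi$ be the Euclidean projection of $\R^2$ onto $\D$, and put
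\[
\zeta(x,y):=(x-2\Pi(x),\,y).
\]

\emph{Step 1: for small $r$, the field $Y_{\beta+\tau\zeta}$ is $Cr^4\tau^2$-monotone on $E'$ for all $\tau>0$.}
For every unit vector $v$, off the unit circle,
\begin{equation}\label{eq:key}
D\Pi(v)\cdot v\le v^2\cdot D^2f_0(v,v).
\end{equation}
On $\D$ both sides equal $1$. On $\mathbb A$ the left side is $\varrho^{-1}\sin^2\vartheta$. By \eqref{eq:hess}, the right side is
\[
\varrho^{-2}\sin^2\vartheta\,\big[(6-3\varrho)\cos^2\vartheta+(3\varrho-2)\sin^2\vartheta\big],
\]
and the bracket is at least $\varrho$ for $1\le\varrho\le3/2$.

Let $\gamma$ join $p=(x,y)$ to $p'=(x',y')$ in $E'$. As before, we may assume that it meets the cylinder in a null set of times. Put $l:=|p'-p|$ and $\eta(t):=\eta(\gamma(t))$, and write $x'-x=|x'-x|\,v$ with $|v|=1$. By \eqref{eq:straight} and Lemma~\ref{le:mem}, for almost every $t$,
\[
\ddot\eta=-|x'-x|^2D^2f_0(v,v)+o(l^2).
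\]
Together with \eqref{eq:key}, this gives
\[
\frac d{dt}(\zeta\cdot\gamma')=l^2-2|x'-x|^2D\Pi(v)\cdot v+o(l^2)\ge\frac{l^2}2+2v^2\cdot\ddot\eta
\]
for small $r$. Hence $[\zeta\cdot\gamma']_0^1\ge l^2/2-4\sup|\dot\eta|$. Since $|\ddot\eta|\le Cl^2$, averaging over intervals of length $\mu\in(0,1]$ gives
\[
\sup|\dot\eta|\le C\mu l^2+\mu^{-1/2}\|\dot\eta\|_{L^2}.
\]
Fixing $\mu$ small, we obtain $[\zeta\cdot\gamma']_0^1\ge-C\|\dot\eta\|_{L^2}$. Now \eqref{eq:mr} and \eqref{eq:gain} yield
\[
r^{-4}m\big(Y_{\beta+\tau\zeta}(p),Y_{\beta+\tau\zeta}(p')\big)\ge\tfrac1{10}\|\dot\eta\|_{L^2}^2-C\tau\|\dot\eta\|_{L^2}\ge-C\tau^2 .
\]

\emph{Step 2: a flux inequality.}
Let $\varphi(x):=(x,f(x))$, and let $\gamma_\theta$ be the geodesic of $M$ obtained by projecting $\hat\gamma_\theta$. For small $r$, the set $E$ contains $\varphi(\D)$ and all the segments $\gamma_\theta([0,1/4])$. By Lemma~\ref{le:mem}, $\sum\nabla_i(\sigma^{ij}\partial_j\varphi)=0$ on $\D$. So, for every $C^1$ vector field $Z$ along $\varphi|_\D$, the divergence theorem gives
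\begin{equation}\label{eq:flux}
\int_0^{2\pi}\langle Z,\gamma_\theta'(0)\rangle\,d\theta=\int_\D\sum_{i,j}\sigma^{ij}\langle\nabla_iZ,\partial_j\varphi\rangle\,dx .
\end{equation}
For $Z=Y_\beta$ the integrand on the right is $r^4\sigma:\Phi^*\G_r=0$. Moreover, $\langle Y_\beta,\gamma_\theta'\rangle$ is constant along $\gamma_\theta$, by \eqref{eq:G}, because $\hat\gamma_\theta$ is null.

It remains to compute the contribution of $\zeta$ at $s=1/4$. For $r=0$ we have $\gamma_\theta(1/4)=(\frac54e^{\ii\theta},\frac34e^{2\ii\theta})$ and $\gamma_\theta'=(e^{\ii\theta},e^{2\ii\theta})$. The $x$-part of $\zeta$ contributes $-3/4$ to $\zeta\cdot\gamma_\theta'$, and the $y$-part contributes $3/4$. To obtain a negative flux we therefore use
\[
\zeta_1:=\zeta-\tfrac18(x,y).
\]
By \eqref{eq:straight}, this change lowers $\frac d{dt}(\zeta\cdot\gamma')$ by $l^2/8+o(l^2)$. In Step~1 we used only $l^2/2$ of the available $l^2+o(l^2)$, so Step~1 holds for $\zeta_1$ with the same proof. At $s=1/4$ we now have $\zeta_1\cdot\gamma_\theta'=-\frac18(\frac54+\frac34)+o(1)=-\frac14+o(1)$.

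We fix $r$ so small that all the preceding statements hold and $\zeta_1\cdot\gamma_\theta'(1/4)\le-1/8$. By Lemma~\ref{le:ext}, for $0<\tau\le1$ there is a $C_1\tau^2$-monotone field $Y_\tau$ on $\Omega$ that equals $Y_{\beta+\tau\zeta_1}$ on $E$ and satisfies $\|Y_\tau\|\le L$. Here $C_1$ and $L$ do not depend on $\tau$. We have shown that
\begin{equation}\label{eq:neg}
\int_0^{2\pi}\langle Y_\tau,\gamma_\theta'(1/4)\rangle\,d\theta\le-\frac\pi4r^4\tau .
\end{equation}

\emph{Step 3: if $X$ is monotone on $\Omega$ and $Y_\tau\subset X^\delta$, then $\delta\ge r^4\tau/32$.}
For $v\in X(p)$ and $q\in\Omega$ we have $\langle v,\exp_p^{-1}q\rangle\le\delta+L\diam\Omega$. So $X$ is bounded near $E$. Passing to the closure of the graph of $X$ preserves the hypotheses. Thus we may choose a bounded Borel selection near $E$. Let $\alpha$ be its dual $1$-form in the chart. For a unit vector $\xi$ and small $t>0$, monotonicity between $p$ and $p+t\xi$ gives
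\[
\frac{\alpha(p+t\xi)-\alpha(p)}t\cdot\xi\ge\frac12\big[(\alpha\cdot\Gamma_r(\xi,\xi))(p)+(\alpha\cdot\Gamma_r(\xi,\xi))(p+t\xi)\big]-O(t).
\]
Convolve with a nonnegative smooth kernel of integral one and radius $1/k$, and let $t\to0$. Since $\alpha$ is bounded and $\Gamma_r$ is continuous, the smooth fields $X_k$ dual to the convolutions of $\alpha$ satisfy
\[
\langle\nabla_\xi X_k,\xi\rangle\ge-\omega_k|\xi|^2\quad\text{on }E,\qquad\text{with }\omega_k\to0 .
\]
By the linearity and uniform continuity of $m$, we may also assume that $m(X_k(p),Y_\tau(q))\ge-\delta-\omega_k$ for $p,q\in E$. Taking $p=\gamma_\theta(0)$ and $q=\gamma_\theta(1/4)$, this reads
\[
\tfrac14\big[\langle Y_\tau,\gamma_\theta'(1/4)\rangle-\langle X_k,\gamma_\theta'(0)\rangle\big]\ge-\delta-\omega_k .
\]
As $\sigma$ is positive definite, \eqref{eq:flux} gives $\int\langle X_k,\gamma_\theta'(0)\rangle\,d\theta\ge-C\omega_k$. Integrating in $\theta$, using \eqref{eq:neg} and letting $k\to\infty$, we obtain $2\pi\delta\ge\pi r^4\tau/16$, as claimed.

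Applying Step~3 to $Y_\tau/L$ gives $\delta_\Omega(C_1\tau^2/L)\ge r^4\tau/(32L)$ for $0<\tau\le1$. Since $\delta_\Omega$ is nondecreasing, the theorem follows.
\end{proof}

\section{The Proximal Point Method for Approximately Monotone Fields}\label{sec:5}

Theorem~\ref{th:upper} gives a backward error analysis of the proximal point method when monotonicity holds only approximately.

\begin{theorem}\label{th:prox}
Let $0<\epsilon\le1$, and let $Y$ be an $\epsilon$-monotone field on $\Omega$ with $\|Y\|\le1$. Put $\delta:=C\sqrt\epsilon$, with $C$ as in Theorem~\ref{th:upper}. There is a maximal monotone field $X$ on $\Omega$ with the following property. If $\lambda_k>0$ and $\{p^k\}\subset\Omega$ satisfy
\[
0\in(Y+N_\Omega)(p^{k+1})-2\lambda_k\exp_{p^{k+1}}^{-1}p^k,\qquad k=0,1,\dots,
\]
then
\begin{equation}\label{eq:inexact}
0\in(X^\delta+N_\Omega)(p^{k+1})-2\lambda_k\exp_{p^{k+1}}^{-1}p^k .
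\end{equation}
Moreover, the exact sequence given by $z^0=p^0$ and $2\lambda_k\exp_{z^{k+1}}^{-1}z^k\in X(z^{k+1})$ is well defined, and
\[
d^2(p^k,z^k)\le C\sqrt\epsilon\,\sum_{j<k}\frac1{\lambda_j}.
\]
\end{theorem}
\begin{proof}
Let $X_1$ be the single valued field of Theorem~\ref{th:upper}, and let $X:=X_1^0$. Then \eqref{eq:inexact} is immediate. The field $X_1$ is $\epsilon'$-monotone for every $\epsilon'>0$. Hence \eqref{eq:vp}, with $\lambda=1/(2\lambda_k)$, gives $z\in\Omega$ such that $2\lambda_k\exp_z^{-1}z^k\in X_1^{2\epsilon'}(z)$. Letting $\epsilon'\to0$ and using compactness, we obtain $z^{k+1}$.

Let $\gamma_1$ join $p^{k+1}$ to $p^k$ and let $\gamma_2$ join $z^{k+1}$ to $z^k$, both on $[0,1]$. By \eqref{eq:inexact}, $m(\gamma_1'(0),\gamma_2'(0))\ge-\delta/(2\lambda_k)$. Then \eqref{eq:var} gives
\[
d^2(p^k,z^k)\ge d^2(p^{k+1},z^{k+1})-\delta/\lambda_k,
\]
and the estimate follows by summation. The same argument with $\delta=0$ shows that $z^{k+1}$ is unique.
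\end{proof}

\begin{remark}
Iteration \eqref{eq:inexact} is that of \cite{BBF}, for a field with domain $\Omega$ and with a constant tolerance. One field $X$ serves for all starting points and all parameters. Constant tolerances are not summable, and no convergence of $\{p^k\}$ is asserted.
\end{remark}

\begin{remark}
Theorem~\ref{th:upper} also applies to sampled data. Suppose that vectors of norm at most one are given on an $h$-dense subset of $\Omega$ and satisfy the monotonicity inequality in pairs. Parallel transport from a nearby sample extends them to a $Ch$-monotone field on $\Omega$. For small $h$, they therefore lie in the $C\sqrt h$-enlargement of a maximal monotone field on $\Omega$.
\end{remark}

\section{Final Remarks}\label{sec:6}

Proposition~\ref{pr:basic} and Theorem~\ref{th:upper} describe the bounded fields that lie in small enlargements without reference to the underlying monotone field: on a compact convex set, they are the approximately monotone ones. On sets with interior points, the two measures of error are linearly equivalent exactly in constant curvature. In dimension at least four, any variation of the curvature costs exactly a square root.

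Two questions are left open. The first is the exact order of $\delta_\Omega$ in dimensions two and three when the curvature is not constant. We know only that it is $O(\sqrt\epsilon)$ and not $O(\epsilon)$, since the membrane of Lemma~\ref{le:mem} needs two normal directions. The second concerns optimization. When $Y$ consists of approximate subgradients of a function, our proof does not show that $X$ can be chosen to be a subdifferential with the same bound.

\end{document}
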